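\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Poly}{\mathcal{P}_n}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\LOp}{\mathrm{L}}
\newcommand{\KOp}{\mathrm{K}}
\newcommand{\Rad}{\mathcal{R}_k}
\newcommand{\Nat}{\M_{\LOp}^k}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{A Short Proof of the Function-Space Optimality of\\ Neural Architectures with Multivariate Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

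\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the representer theorem of Parhi and Unser for shallow neural networks with multivariate nonlinearities. The proof subtracts from each neuron its least-squares polynomial fit on the data. One Fourier identity shows that these residuals vanish as the bias tends to infinity, and it leads to an integral representation of every function in the native space. The learning problem then reduces to a problem over measures on a compact set. We need neither the invertibility of the dual $k$-plane transform, nor a stable inverse of the regularization operator, nor an abstract representer theorem. We also identify two boundary families of operators for which the growth exponent in the original statement must be changed. The same proof covers them after this correction.
\end{abstract}

\section{Introduction}

A common way to learn a function from data $(x_1,y_1),\dots,(x_M,y_M)\in\R^d\times\R$ is to minimize the sum of a loss and a regularizer over a function space. A \emph{representer theorem} shows that such a problem has solutions with finitely many parameters. Hilbert norms lead to kernel expansions~\cite{Wendland}, total variation norms to splines with free knots~\cite{FisherJerome,UFW}, and total variation norms in the Radon domain to shallow networks with univariate nonlinearities~\cite{BDRV,OWSS,PN,UnserKernel}.

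Parhi and Unser~\cite{PU} extended these results to nonlinearities of $d-k$ variables, for each $0\le k<d$. They consider the problem
\begin{equation}\label{eq:problem}
  \min_{f\in\Nat}\ \sum_{m=1}^M\Loss(y_m,f(x_m))+\lambda\|\KOp_{d-k}\Rad\LOp f\|_\M,
\end{equation}
where $\LOp$ is an isotropic operator that annihilates the space $\Poly$ of polynomials of degree at most $n$, $\KOp_{d-k}\Rad$ is the filtered $k$-plane transform, and the native space $\Nat$ consists of the functions of growth $O(|x|^n)$ with finite cost. Their main theorem~\cite[Theorem~3.8]{PU} describes the solution set as the weak$^*$-closed convex hull of networks
\begin{equation}\label{eq:network}
  f(x)=c(x)+\sum_{i=1}^N v_i\,\rho(A_ix-t_i),\qquad N\le M-\dim\Poly .
\end{equation}
Here $c\in\Poly$, the matrices $A_i\in\R^{(d-k)\times d}$ have orthonormal rows, and $\rho$ is determined by $\LOp$.

To our knowledge, theirs is the only proof for general $k$. It takes from~\cite{PUkplane} the invertibility of the backprojection on isotropic measures and the extreme points of the corresponding unit ball. It then constructs a stable right inverse of $\KOp_{d-k}\Rad\LOp$, a direct-sum decomposition of $\Nat$, and a predual, in order to apply the abstract representer theorem of~\cite{UA}. We show that all of these steps can be bypassed.

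\subsection{Main Contributions and Road Map}

\paragraph{A Direct Proof.}
The argument consists of one computation with neurons (Lemma~\ref{lem:neurons}), an integral representation (Lemma~\ref{lem:integral}), and an optimization over measures (Theorem~\ref{thm:main}). Two observations make it short. First, any representing measure of least norm will do, and the Hahn--Banach theorem supplies one. Its uniqueness is irrelevant. Second, optimal measures live on a compact set, so we never need a sharp growth bound that is uniform in the bias. Besides textbook functional and Fourier analysis, we use only Wiener's division lemma, whose proof we include.

\paragraph{The Scope of the Theorem.}
We obtain every conclusion of the original theorem under the original hypotheses, except for two families of operators for which the growth condition $O(|x|^n)$ cannot be kept. In the first, $k=d-1$ and the symbol of $\LOp$ vanishes to odd integer order. The statement is then false. In the second, $n=-1$, and the condition would force decay at infinity. For both families we prove the theorem with a corrected exponent, and Section~\ref{sec:observations} shows that a correction is necessary. There we also show that isotropic representing measures are not unique when $0<k<d-1$, so it matters that our proof avoids this property.

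\paragraph{Connections to Prior Work.}
The individual techniques have precedents. Ongie et al.~\cite{OWSS} define a Radon-domain seminorm by duality. Optimization over measures in place of functions appears in~\cite{Bach,BDRV}, and a general framework for transferring minimizers between parameters and functions is given in~\cite{OP}. The closest antecedents of Lemma~\ref{lem:integral} are due to Bartolucci et al.~\cite{BDRV} and to Neumayer and Unser~\cite[Theorem~3]{NU}. They use test functions with vanishing moments to treat ReLU-type networks and, in~\cite{NU}, fractional splines with polynomially corrected kernels. Such corrections also appear in~\cite{PU}, and corrections built from point values are standard in scattered-data approximation~\cite{Wendland}. Our final perturbation argument is the classical one for extremal measures; compare~\cite{FisherJerome,UFW}.

\section{Mathematical Preliminaries and Notation}

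We fix $0\le k<d$ and put $q=d-k$. The letter $C$ denotes a constant that may change from line to line. We write $\Sch$ for the Schwartz space on $\R^d$. The spaces $L^1_\beta$ and $L^\infty_{-\beta}$ are defined by the conditions $(1+|x|)^\beta f\in L^1(\R^d)$ and $(1+|x|)^{-\beta}f\in L^\infty(\R^d)$. For $\beta\ge0$, the first is a Banach algebra under convolution. The integral of $f$ against a function or measure $\nu$ is $\ang{f,\nu}$, and $\hat\nu(\xi)=\int e^{-\ii\xi^\T x}\dd\nu(x)$. Finally, $\M(Z)=C_0(Z)'$ is the space of finite signed Radon measures on $Z$, with total variation norm $\|\mu\|$.

The following form of Wiener's lemma is classical~\cite{RS}. It is proved in Appendix~\ref{app:wiener}.

\begin{proposition}\label{prop:wiener}
Let $\beta\ge0$ and $w\in L^1_\beta$. If $\psi\in\Sch$ and $\hat\psi$ has compact support contained in $\{\hat w\ne0\}$, then $\psi=u*w$ for some $u\in L^1_\beta$.
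\end{proposition}

\subsection{The $k$-Plane Transform}

Let $V=\{A\in\R^{q\times d}:AA^\T=I_q\}$ and $\Xi=V\times\R^q$. For $z=(A,t)\in\Xi$ and $\varphi\in\Sch$, the number $\Rad\varphi(z)$ is the integral of $\varphi$ over the plane $\{Ax=t\}$. By Fubini's theorem, its Fourier transform in $t$ is $\hat\varphi(A^\T\omega)$. Hence $\Rad$ is injective and
\begin{equation}\label{eq:slice}
  \Rad\varphi(A,t)=\frac1{(2\pi)^q}\int_{\R^q}\hat\varphi(A^\T\omega)\,e^{\ii\omega^\T t}\dd\omega .
\end{equation}
We use the Riemann--Lebesgue lemma in the following form. If $a(A,\omega)$ is continuous in $A$ and dominated by an integrable function of $\omega$, then
\begin{equation}\label{eq:RL}
  (A,t)\mapsto\int_{\R^q}a(A,\omega)\,e^{\ii\omega^\T t}\dd\omega\quad\text{belongs to }C_0(\Xi).
\end{equation}
Indeed, $A\mapsto a(A,\cdot)$ maps the compact set $V$ continuously into $L^1(\R^q)$, which the Fourier transform maps continuously into $C_0(\R^q)$. In particular, $\Rad\varphi\in C_0(\Xi)$.

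\subsection{Polynomial Spaces and the Least-Squares Projector}

Let $n\ge-1$ be an integer, with $\mathcal P_{-1}=\{0\}$, and let $Xf=(f(x_m))_{m=1}^M$. As in~\cite{PU}, we assume throughout that the data are \emph{well-posed} over $\Poly$, meaning that $X$ is injective on $\Poly$. The least-squares polynomial fit to $Xf$ is then unique and has the form $\Pi f=\sum_m f(x_m)p_m$, with fixed $p_m\in\Poly$. We have
\[
  (f-\Pi f)(x)=\ang{f,\nu_x},\qquad \nu_x=\delta_x-\sum_{m=1}^M p_m(x)\,\delta_{x_m}.
\]
The measure $\nu_x$ annihilates $\Poly$ and satisfies $\int(1+|y|^{n+1})\dd|\nu_x|(y)\le C(1+|x|)^{n+1}$. For $|\xi|\le1$, we may subtract from $y\mapsto e^{-\ii\xi^\T y}$ its Taylor polynomial of degree $n$ before integrating. This gives
\begin{equation}\label{eq:nu}
  |\hat\nu_x(\xi)|\le C(1+|x|)^{n+1}\min\{1,|\xi|^{n+1}\},\qquad x,\xi\in\R^d.
\end{equation}

\section{Main Results}

We work with the operators of~\cite[Definition~3.1]{PU}. That definition also asks for the map in (i) to be a continuous injection, which we do not need.

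\begin{definition}\label{def:admissible}
A convolution operator $\LOp:\Sch\to\Sch'$ with continuous, real, radial symbol $\hat L(\xi)=\ell(|\xi|)$ is \emph{$k$-plane-admissible} of degree $n$ if
\begin{itemize}
  \item[(i)] $\LOp=\LOp^*$ maps $\Sch$ into $L^1_n$;
  \item[(ii)] $\ell$ has no zero in $(0,\infty)$, and $\ell(r)/r^\gamma$ has a finite positive limit as $r\downarrow0$ for some $\gamma\in(n,n+1]$;
  \item[(iii)] $|\ell(r)|\ge C'r^{\gamma'}$ for all large $r$, for some $C'>0$ and $\gamma'>q$.
\end{itemize}
\end{definition}

These conditions imply that $\ell>0$ on $(0,\infty)$, that $\ell(0)>0$ if $n=-1$, and that
\begin{equation}\label{eq:integrable}
  \int_{\R^q}\frac{\min\{1,|\omega|^{n+1}\}}{\ell(|\omega|)}\dd\omega<\infty .
\end{equation}
The \emph{growth exponent} of the native space is $\beta=n$, as in~\cite{PU}, with two exceptions.
\begin{itemize}
  \item[(E1)] If $q=1$ and $\gamma$ is an odd integer, we take any $\beta\in(n,n+1)$.
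  \item[(E2)] If $n=-1$, we take $\beta=0$.
\end{itemize}
In these two cases, (i) is to be read with $L^1_\beta$, so that $\LOp$ acts on $L^\infty_{-\beta}$ by duality.

\subsection{Native Spaces}\label{sec:native}

For $f\in L^\infty_{-\beta}$, the distribution $\KOp_{d-k}\Rad\LOp f$ is by definition~\cite[Definition~2.5]{PU} the functional
$\Lambda_f:\Rad\varphi\mapsto\ang{f,\LOp\varphi}$ on $\Rad(\Sch)$. The regularizer and the native space are
\[
  \Phi(f)=\|\KOp_{d-k}\Rad\LOp f\|_\M=\sup_{\varphi\in\Sch,\ \|\Rad\varphi\|_\infty\le1}\ang{f,\LOp\varphi},
  \qquad \Nat=\{f\in L^\infty_{-\beta}:\Phi(f)<\infty\}.
\]
We say that $\mu\in\M(\Xi)$ \emph{represents} $f$ if $\ang{f,\LOp\varphi}=\int\Rad\varphi\dd\mu$ for all $\varphi\in\Sch$. By the Hahn--Banach and Riesz theorems,
\begin{equation}\label{eq:HB}
  \Phi(f)=\min\{\|\mu\|:\mu\text{ represents }f\},\qquad f\in\Nat .
\end{equation}
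Section~\ref{sec:nonunique} compares this with the description by isotropic measures in~\cite{PU}.

For $f\in\Nat$, the functional $\Lambda_f$ extends by continuity to the closure $Y$ of $\Rad(\Sch)$ in $C_0(\Xi)$. The \emph{weak$^*$ topology} of~\cite[Appendix~B]{PU} is the one generated by
\begin{equation}\label{eq:weak}
  f\mapsto\Lambda_f(h)\quad(h\in Y),\qquad f\mapsto\ang{f,\chi_j}\quad(1\le j\le\dim\Poly),
\end{equation}
where the $\chi_j\in\Sch$ are biorthogonal to a basis of $\Poly$. The choice of the $\chi_j$ plays no role below.

The nonlinearity $\rho$ is the $q$-variate inverse Fourier transform of $1/\ell(|\omega|)$, regularized at the origin. Let $\cos_n$ be the Taylor polynomial of order $n$ of the cosine, with $\cos_{-1}=0$. We take
\begin{equation}\label{eq:rho}
  \rho(s)=\frac1{(2\pi)^q}\int_{\R^q}\frac{\cos(\omega^\T s)-\mathbf 1_{|\omega|\le1}\cos_n(\omega^\T s)}{\ell(|\omega|)}\dd\omega .
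\end{equation}
For $n\ge0$, any other regularization that obeys the growth condition differs from this one by a polynomial of degree at most $n$, which is absorbed by $c$ in~\eqref{eq:network}. For $z=(A,t)$, we define the neuron and its least-squares residual by
\[
  \rho_z(x)=\rho(Ax-t),\qquad g_z=\rho_z-\Pi\rho_z .
\]

\begin{lemma}\label{lem:neurons}
Let $\LOp$ be $k$-plane-admissible.
\begin{itemize}
  \item[(a)] The function $g_z(x)$ is continuous in $(z,x)$. For $z$ in a compact set $K$, we have $|g_z(x)|\le C_K(1+|x|)^\beta$.
  \item[(b)] For each $x$, the function $z\mapsto g_z(x)$ is in $C_0(\Xi)$, with supremum norm at most $C(1+|x|)^{n+1}$.
  \item[(c)] For $\varphi\in\Sch$ and $p\in\Poly$, we have $\ang{p,\LOp\varphi}=0$ and $\ang{g_z,\LOp\varphi}=\Rad\varphi(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that the integrand in~\eqref{eq:rho} has $L^1$-norm at most $C\tau^\beta$, where $\tau=1+|s|$. By~\eqref{eq:integrable}, we need only consider $n\ge0$ and the region $|\omega|\le1$. Let $j$ be the even member of $\{n-1,n\}$, so that $|\cos u-\cos_nu|\le C\min\{|u|^j,|u|^{j+2}\}$. The region contributes at most
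\[
  C\int_0^1\min\{(\tau r)^j,(\tau r)^{j+2}\}\,r^{q-1-\gamma}\dd r .
\]
Note that $\gamma-q\le n\le\beta$ and $j\le\beta\le j+2$. If $\gamma-q<\beta$, it suffices to bound the minimum by $(\tau r)^\beta$. Otherwise $q=1$, $\gamma=n+1$, and $\beta=n$. We are then outside (E1), so $n$ is odd, and the substitution $u=\tau r$ bounds the integral by $\tau^n\int_0^\infty\min\{u^{-2},1\}\dd u$. This proves the estimate. The same majorants show that $\rho$ is continuous, and (a) follows.

Now let $\nu$ be a real measure that annihilates $\Poly$ and satisfies $\int(1+|x|)^\beta\dd|\nu|<\infty$. The estimate allows us to integrate $\rho(Ax-t)$ against $\nu$ under the integral sign in~\eqref{eq:rho}. The Taylor term drops out, and we obtain
\begin{equation}\label{eq:key}
  \ang{\rho_z,\nu}=\frac1{(2\pi)^q}\int_{\R^q}\frac{\hat\nu(A^\T\omega)}{\ell(|\omega|)}\,e^{\ii\omega^\T t}\dd\omega
\end{equation}
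whenever the right-hand side converges absolutely. (The imaginary part of its integrand is odd.)

For (b), take $\nu=\nu_x$ and use \eqref{eq:nu}, \eqref{eq:integrable}, and \eqref{eq:RL}. For (c), note that if $n\ge0$, the Fourier transform of $\LOp\varphi\in L^1_n$ is of class $C^n$ and is $o(|\xi|^n)$ at the origin. Its derivatives of order at most $n$ vanish there, so $\LOp\varphi$ annihilates $\Poly$. With $\nu=\LOp\varphi$, the symbol cancels in~\eqref{eq:key}, which leaves~\eqref{eq:slice}.
\end{proof}

By (a), (b), and dominated convergence, every pair $(\mu,p)\in\M(\Xi)\times\Poly$ defines a continuous function of polynomial growth,
\[
  f_{\mu,p}(x)=p(x)+\int_\Xi g_z(x)\dd\mu(z).
\]

\begin{lemma}\label{lem:integral}
If $\mu$ represents $f\in\Nat$, then $f=f_{\mu,p}$ almost everywhere for some $p\in\Poly$.
\end{lemma}

\begin{proof}
Let $G$ be the standard Gaussian and $G_y=G(\cdot-y)$. Let $\psi\in\Sch$ be such that $\hat\psi$ has compact support in $\{\hat L\ne0\}$. By Proposition~\ref{prop:wiener}, $\psi=u*\LOp G$ with $u\in L^1_\beta$. Therefore $\ang{h,\psi}=\int u(y)\ang{h,\LOp G_y}\dd y$ for every $h\in L^\infty_{-\beta}$. We apply this first to $h=f$ and then, with Lemma~\ref{lem:neurons}(c), to $h=g_z$:
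\[
  \ang{f,\psi}=\int_{\R^d}\int_\Xi u(y)\,\Rad G_y(z)\dd\mu(z)\dd y=\int_\Xi\ang{g_z,\psi}\dd\mu(z)=\ang{f_{\mu,0},\psi}.
\]
The two exchanges of integrals are justified by $|\Rad G_y|\le\|\Rad G\|_\infty$ and by Lemma~\ref{lem:neurons}(b).

Thus the Fourier transform of $p=f-f_{\mu,0}$ is supported in $\{\hat L=0\}$. If $n=-1$, this set is empty and $p=0$. If $n\ge0$, it is $\{0\}$ and $p$ is a polynomial. In that case $\beta<n+1$, so $f$ and each $g_z$ are $o(|x|^{n+1})$ at infinity. The same holds for $f_{\mu,0}$, by Lemma~\ref{lem:neurons}(b) and dominated convergence. Hence $\deg p\le n$.
\end{proof}

From now on, we identify each $f\in\Nat$ with its continuous representative, which gives meaning to $f(x_m)$. The case $\mu=0$ of the lemma shows that $\Lambda_f=0$ only for $f\in\Poly$. The functionals~\eqref{eq:weak} therefore separate points.

\subsection{Optimality of Neural Architectures}

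We allow the \emph{interpolation loss}, which is $0$ when its arguments agree and $+\infty$ otherwise. When it is used, repeated data sites must of course carry equal labels.

\begin{theorem}\label{thm:main}
Let $\LOp$ be $k$-plane-admissible, let $\lambda>0$, and let the data be well-posed over $\Poly$. Suppose that $\Loss:\R\times\R\to\R$ is convex, coercive, and lower semicontinuous in its second argument, or that $\Loss$ is the interpolation loss. Let $S$ be the solution set of~\eqref{eq:problem}.
\begin{enumerate}
  \item The set $S$ is nonempty, convex, and weak$^*$-compact. It is the weak$^*$-closed convex hull of its extreme points.
  \item Every extreme point $f$ of $S$ has the form~\eqref{eq:network}, with $N\le M-\dim\Poly$, $c\in\Poly$, $(A_i,t_i)\in\Xi$, $v_i\ne0$, and $\Phi(f)=\sum_{i=1}^N|v_i|$.
  \item If $\Loss$ is strictly convex in its second argument, or is the interpolation loss, then $\Phi$ is constant on $S$.
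\end{enumerate}
\end{theorem}

\begin{proof}
Write the objective as $J(f)=E(Xf)+\lambda\Phi(f)$. The function $E$ is convex, lower semicontinuous, coercive, and bounded below on $\R^M$.

\medskip\noindent\emph{Step 1: Distant neurons are wasteful.}
Let $H(z)=Xg_z$, and let $W\subset\R^M$ be the span of these vectors. Least-squares residuals are orthogonal to $X\Poly$, so
\[
  D:=\dim W\le M-\dim\Poly .
\]
Choose a basis $H(z_1),\dots,H(z_D)$ of $W$ and write $H(z)=\sum_ib_i(z)H(z_i)$. By Lemma~\ref{lem:neurons}(b), each $b_i$ lies in $C_0(\Xi)$. Hence $K=\{z:\sum_i|b_i(z)|\ge\frac12\}$ is compact, and it contains every $z_i$. For $\mu\in\M(\Xi)$, the measure $\mu'=\mu|_K+\sum_i\big(\int_{\Xi\setminus K}b_i\dd\mu\big)\delta_{z_i}$ belongs to $\M(K)$ and satisfies
\begin{equation}\label{eq:move}
  \int H\dd\mu'=\int H\dd\mu,\qquad \|\mu'\|\le\|\mu\|-\tfrac12|\mu|(\Xi\setminus K).
\end{equation}

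\medskip\noindent\emph{Step 2: A problem over measures.}
On $\M(K)\times\Poly$, consider
\[
  \tilde J(\mu,p)=E\Big(Xp+\int H\dd\mu\Big)+\lambda\|\mu\| .
\]
This functional is finite somewhere. Only the interpolation loss requires an argument. If $a\perp X\Poly+W$, then $\nu=\sum_ma_m\delta_{x_m}=\sum_ma_m\nu_{x_m}$ annihilates $\Poly$ and every $\rho_z$. By~\eqref{eq:key} and Fourier uniqueness, $\hat\nu(A^\T\omega)=0$ for all $A$ and $\omega$. Thus $\nu=0$, and so $\sum_ma_my_m=0$. This shows that $(y_m)_m\in X\Poly+W$, as needed.

The functional $\tilde J$ is convex and weak$^*$ lower semicontinuous. On a sublevel set, $\|\mu\|$ is bounded. Coercivity then bounds $Xp$, and hence $p$. By the Banach--Alaoglu theorem, the set $\tilde S$ of minimizers of $\tilde J$ is nonempty, convex, and weak$^*$-compact.

\medskip\noindent\emph{Step 3: Return to functions.}
Let $(\mu,p)\in\M(K)\times\Poly$. By Lemma~\ref{lem:neurons}(a), (c), and Fubini's theorem, $f_{\mu,p}$ lies in $L^\infty_{-\beta}$ and is represented by $\mu$. Hence $f_{\mu,p}\in\Nat$ and
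\[
  J(f_{\mu,p})\le\tilde J(\mu,p).
\]
Conversely, by~\eqref{eq:HB} and Lemma~\ref{lem:integral}, every $f\in\Nat$ equals $f_{\mu,p}$ for some $\mu\in\M(\Xi)$ with $\|\mu\|=\Phi(f)$. Then~\eqref{eq:move} gives
\[
  J(f)\ge\tilde J(\mu',p)+\tfrac\lambda2|\mu|(\Xi\setminus K).
\]
So the two problems have the same minimum. If $f$ is optimal, then $|\mu|(\Xi\setminus K)=0$ and $(\mu,p)=(\mu',p)\in\tilde S$. We conclude that
\begin{equation}\label{eq:image}
  S=\{f_{\mu,p}:(\mu,p)\in\tilde S\},\qquad \Phi(f_{\mu,p})=\|\mu\|\ \text{ for }(\mu,p)\in\tilde S .
\end{equation}
At $f_{\mu,p}$, the functionals~\eqref{eq:weak} take the values $\int_Kh\dd\mu$ and $\ang{p,\chi_j}+\int_K\ang{g_z,\chi_j}\dd\mu(z)$. Both integrands are continuous on $K$, the second by Lemma~\ref{lem:neurons}(a). The linear map $(\mu,p)\mapsto f_{\mu,p}$ is therefore weak$^*$-continuous on $\M(K)\times\Poly$. Item~1 follows from~\eqref{eq:image} and the Krein--Milman theorem.

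\medskip\noindent\emph{Step 4: Extreme points.}
Let $f$ be extreme in $S$. Its preimage in $\tilde S$ is a nonempty compact face, so it contains an extreme point $(\mu,p)$ of $\tilde S$. Suppose that the support of $\mu$ has more than $D$ points. Then there are disjoint Borel sets $B_0,\dots,B_D$ with $|\mu|(B_i)>0$. The $D+1$ vectors $\int_{B_i}H\dd\mu$ lie in $W$. Hence there are $a_i\in[-1,1]$, not all zero, such that the nonzero measure $\sigma=\sum_ia_i\,\mu|_{B_i}$ satisfies $\int H\dd\sigma=0$. Since $1\pm a_i\ge0$,
\[
  \tilde J(\mu\pm\sigma,p)=\tilde J(\mu,p)\pm\lambda\sum_ia_i|\mu|(B_i).
\]
By minimality, the last sum is zero. Both pairs $(\mu\pm\sigma,p)$ then lie in $\tilde S$, which contradicts extremality.

Thus $\mu=\sum_{i=1}^Nv_i\delta_{(A_i,t_i)}$, with $N\le D$ distinct points and $v_i\ne0$. Since $g_z-\rho_z\in\Poly$, the function $f=f_{\mu,p}$ has the form~\eqref{eq:network}. By~\eqref{eq:image}, $\Phi(f)=\sum_i|v_i|$. This proves item~2.

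Under the hypothesis of item~3, all solutions have the same vector $Xf$. For interpolation this is the constraint, and for a strictly convex loss the midpoint of two solutions would otherwise do better. Since $J$ is constant on $S$, so is $\Phi$.
\end{proof}

\section{Observations and Examples}\label{sec:observations}

Nothing in this section or the next is used in the proof above.

The principal examples of~\cite{PU} all have $\beta=n$, so Theorem~\ref{thm:main} applies to them in the original native space. They are the ReLU ($\LOp=-\Delta$, $q=1$), the norm activation ($\LOp=(-\Delta)^{(q+1)/2}$), and the polyharmonic splines in dimension $d\ge2$ ($\LOp=(-\Delta)^{\gamma/2}$, $\gamma>d$, $k=0$).

Case (E1) contains the fractional Laplacians of odd order $\gamma\ge3$ with $q=1$. They map $\Sch$ into $L^1_\beta$ because $(-\Delta)^{\gamma/2}\varphi=O(|x|^{-d-\gamma})$. Case (E2) contains $(\mathrm{Id}-\Delta)^{\alpha/2}$ for $\alpha>q$.

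\subsection{The Growth Exponent}

\begin{proposition}
Let $\LOp$ be $k$-plane-admissible, with $q=1$ and $\gamma$ an odd integer. If $\Nat$ is defined with $\beta=n$, then there are well-posed data and $\lambda>0$ such that~\eqref{eq:problem}, with the squared loss, has no solution of the form~\eqref{eq:network}.
\end{proposition}

\begin{proof}
Here $n=\gamma-1$ is even. The function $\cos-\cos_n$ has constant sign, and $\ell(r)\le Cr^{n+1}$ on $[0,1]$. So~\eqref{eq:rho} gives
\[
  |\rho(s)|\ge C^{-1}|s|^n\int_0^{|s|}\frac{|\cos u-\cos_nu|}{u^{n+1}}\dd u-C .
\]
The integral diverges as $|s|\to\infty$, so $\rho$ is not $O(|s|^n)$. The first estimate in the proof of Lemma~\ref{lem:neurons}, which does not use (i), shows that $\rho=o(|s|^{n+1})$. No polynomial can therefore cancel this growth, and no network with $N=1$ lies in $\Nat$.

Fix $A\in V$ and consider the Gaussian ridge $f_0(x)=\Rad G(A,Ax)$. By the Fourier slice identity and Parseval's formula,
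\[
  \ang{f_0,\LOp\varphi}=\int_\R\Rad(\LOp G)(A,t)\,\Rad\varphi(A,t)\dd t .
\]
Thus $\Phi(f_0)\le\|\LOp G\|_{L^1}$ and $f_0\in\Nat$. Choose $\dim\Poly$ sites that are unisolvent for $\Poly$, and one more site at which $f_0$ differs from its polynomial interpolant. Put $y_m=f_0(x_m)$. Then~\eqref{eq:network} requires $N\le1$, and hence $N=0$. But the squared loss is at least some $\varepsilon>0$ on $\Poly$, so no polynomial is optimal once $\lambda\Phi(f_0)<\varepsilon$.
\end{proof}

The simplest instance is $d=1$ and $\LOp=(-\Delta)^{3/2}$. Up to a quadratic polynomial, $\rho$ is then a multiple of $s^2\log|s|$, whereas $n=2$.

\begin{remark}
In case (E2), the literal exponent $\beta=-1$ would require decay at infinity. For $k\ge1$ this excludes every neuron, since neurons are constant along $k$-planes. For every $k$, it is also incompatible with the Banach structure that underlies the original statement. Suppose that the resulting space were complete under $\Phi$, with continuous point evaluations. The uniform boundedness principle would give $(1+|x|)|f(x)|\le C\Phi(f)$. Since $\Phi$ is translation invariant, this forces $f=0$. We therefore make no claim about the exponent $-1$.
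\end{remark}

\subsection{Isotropic Representing Measures}\label{sec:nonunique}

A measure on $\Xi$ is \emph{isotropic} if it is invariant under $(A,t)\mapsto(UA,Ut)$ for all orthogonal $U$. Averaging over $U$ preserves the integral of each $\Rad\varphi$ and does not increase the norm. The minimum in~\eqref{eq:HB} is therefore attained at an isotropic measure. In particular, whenever $f$ has only one isotropic representing measure, the total variation of that measure is $\Phi(f)$.

This uniqueness is asserted in~\cite[Proposition~2.7]{PU}, but it fails for $0<k<d-1$. The reason is the classical overdeterminacy of the transform~\cite{John}. In $\R^3=\mathbb C\times\R$, consider the lines
\[
  s\mapsto\big((1+\ii s)e^{\ii\theta},\pm s\big),\qquad\theta\in[0,2\pi),
\]
which form the two rulings of a hyperboloid. Taking $\theta$ uniform gives two isotropic probability measures $\mu_\pm$ on $\Xi$ with disjoint supports. They satisfy
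\[
  \int\mathcal R_1\varphi\dd\mu_\pm=\frac{\sqrt2}{2\pi}\int_\R\int_0^{2\pi}\varphi\big(\sqrt{1+s^2}\,e^{\ii\theta},\pm s\big)\dd\theta\dd s,
\]
and the substitution $s\mapsto-s$ shows that the two values agree. Taking the product of each line with $\R^{k-1}\times\{0\}^{d-k-2}$ gives an example for every $0<k<d-1$. In this range, the regularizer must thus be understood as the dual norm $\Phi$, or equivalently as the minimum~\eqref{eq:HB}.

\section{Connections to Variation Spaces}

The proof of Theorem~\ref{thm:main} needs $f_{\mu,p}\in\Nat$ only for compactly supported $\mu$. Often this holds for every $\mu$. Suppose that $n\ge0$ and $\gamma<n+q$; the second condition is automatic when $q\ge2$. Then \eqref{eq:nu} and~\eqref{eq:integrable} remain true with $n$ in place of $n+1$, and~\eqref{eq:key} gives $|g_z(x)|\le C(1+|x|)^n$ uniformly in $z$. The same bound holds for the ReLU, because the functions $|Ax-t|$ are uniformly Lipschitz.

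Under this bound, Fubini's theorem shows that every $\mu\in\M(\Xi)$ represents $f_{\mu,p}$. Together with Lemma~\ref{lem:integral}, this yields
\[
  \Nat=\{f_{\mu,p}:\mu\in\M(\Xi),\ p\in\Poly\},\qquad \Phi(f)=\min\{\|\mu\|:f=f_{\mu,p}\text{ for some }p\in\Poly\}.
\]
The functionals~\eqref{eq:weak} then identify $\Nat$ with the whole dual of $Y\times\R^{\dim\Poly}$. In these cases we recover the description in~\cite[Section~5]{PU} of the native space as a variation space plus polynomials.

\appendix

\section{Proof of Proposition~\ref{prop:wiener}}\label{app:wiener}

We follow the usual dilation argument; see~\cite[Chapter~9]{Rudin} for the unweighted case.

\begin{proof}
By a smooth partition of unity, it suffices to treat $\hat\psi$ supported in a small neighborhood of a point $\xi_0$ with $\hat w(\xi_0)\ne0$. After modulation and normalization, $\xi_0=0$ and $\int w=1$. Choose $\eta\in\Sch$ with $\hat\eta=1$ near $0$. Put $\eta_\epsilon=\epsilon^d\eta(\epsilon\,\cdot)$ and $h=\eta_\epsilon-w*\eta_\epsilon$. The norm $\|v\|_\epsilon=\int|v(x)|(1+\epsilon|x|)^\beta\dd x$ is submultiplicative under convolution and equivalent to that of $L^1_\beta$. Moreover,
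\[
  \|h\|_\epsilon\le\int_{\R^d}|w(y)|\,\|\eta-\eta(\cdot-\epsilon y)\|_{L^1_\beta}\dd y\longrightarrow0\qquad(\epsilon\downarrow0),
\]
by dominated convergence with majorant $C|w(y)|(1+|y|)^\beta$. Fix $\epsilon$ with $\|h\|_\epsilon<1$. The series $u=\psi+\psi*h+\psi*h*h+\cdots$ converges in $L^1_\beta$, and $(1-\hat h)\hat u=\hat\psi$. On the neighborhood of $0$ where $\hat\eta_\epsilon=1$, we have $1-\hat h=\hat w$. If $\hat\psi$ is supported there, then so is $\hat u$, and $u*w=\psi$.
\end{proof}

\end{document}
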